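# ON STRONG COERCIVITY AND THE SOLVABILITY OF MONOTONE VARIATIONAL INEQUALITY PROBLEMS IN L¹

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequality problems in $L^1$ formed from a continuous monotone mapping $F:R^n\to R^n$ of arbitrary growth, a convex set of bounded test functions, and a monotone operator on that set. We show that all such problems are solvable if and only if $F$ is strongly coercive and quasi-odd. Quasi-oddness is a triangle-type inequality for $\langle F(\xi)-F(\eta),\xi-\eta\rangle$, and every odd monotone mapping satisfies it. We also give a strongly monotone $C^1$ mapping on $R^3$, with logarithmically growing Jacobian, for which the ordinary variational inequality problem over a suitable linear subspace has no solution for some bounded datum.

**Key words:** *variational inequality problem, strong coercivity, merit function, growth condition, nonexistence*

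**Mathematics Subject Classification:** *47J20, 47H05, 47H30, 49J40*

## 1 Introduction

This paper determines which continuous monotone mappings $F:R^n\to R^n$ make the following problem solvable for every choice of the remaining data. Let $(\Omega,\mu)$ be a finite measure space and write $L^p=L^p(\Omega;R^n)$. Let $K\subseteq L^\infty$ be a nonempty convex set, let $S$ be its closure in $L^1$, and let $B:K\to L^\infty$ be monotone, that is, $\int\langle B(y)-B(y'),y-y'\rangle\,d\mu\ge0$ for all $y,y'\in K$. The variational inequality problem (VIP) asks for a function $x\in S$ such that

$$\int_\Omega\langle F(x)+B(y),\,y-x\rangle\,d\mu\ge0\qquad\forall y\in K. \tag{1}$$

Here $F$ acts pointwise. The integrand is at most the integrable function $\langle F(y)+B(y),y-x\rangle$, so the integral is always defined in $[-\infty,\infty)$. No growth condition is imposed on $F$, and no continuity on $B$.

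If $B$ is constant, (1) is the ordinary VIP. Obstacle problems arise when $K$ consists of gradients, and stochastic problems when $K$ consists of nonanticipative decisions. A general $B$ is evaluated at the test function, as in the weak formulation of evolution inequalities [12]. For example, let $K$ be a linear subspace and let $B(y)=Ly-f$, where $L$ is linear and *skew*, meaning $\int\langle Ly,y\rangle\,d\mu=0$. Then (1) is the equation $Lx+F(x)=f$, tested against $K$, together with its energy inequality.

In finite dimensions, coercivity can replace bounds on the growth of $F$. Yamashita and Fukushima [17] introduced strong coercivity and proved that it makes the natural residual function level-bounded for every closed convex set. In function spaces, the theorems of Browder [1] and Hartman and Stampacchia [11] apply in $L^p$ when $F$ has coercivity and growth of the same order $p$. Gossez and Mustonen [10] treated variational inequalities in Orlicz–Sobolev spaces. Recent results for elliptic and parabolic problems [2, 3, 5] assume

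$$\langle F(\xi),\xi\rangle\ge c\,\big(\psi(\xi)+\psi^*(F(\xi))\big), \tag{2}$$

or a variant of it, for an even convex function $\psi$. They allow dependence on the point of $\Omega$, and require doubling or regularity conditions on $\psi$. Different orders of coercivity and growth are allowed in [6], provided they are close. For stochastic evolution equations with a scalar nonlinearity of arbitrary growth, [13] assumes that the potential has comparable sizes at $s$ and $-s$.

Symmetry assumptions like those in (2) and [13] may look technical. We show that a weak form of symmetry is exactly what must be added to strong coercivity: (1) is solvable for all $\Omega$, $K$ and $B$ if and only if $F$ is strongly coercive and quasi-odd (Theorem 3.1). For instance, in the sense just described, $Lx+x+x^3=f$ and $Lx+\sinh x=f$ are always solvable, whereas $Lx+x+\max\{x,0\}^3=f$ has no solution for some $K$, $L$ and $f$. Corollary 4.1 shows that nonexistence also occurs for the ordinary VIP with a strongly monotone, locally Lipschitz mapping. The subspaces and operators in these counterexamples are specially constructed and do not come from differential operators.

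The sufficiency proof uses the convex representation of monotone graphs [4, 8] and an extension argument in the spirit of Debrunner and Flor [7]. See [9] for other existence proofs based on convex representations. The necessity proof uses a variant of Tsirelson's equation in discrete time [16, 18]. A related failure of fixed point theorems for random mappings appears in [15].

## 2 Strong Coercivity and Quasi-Oddness

This section presents the two conditions. From now on $F$ is continuous and monotone. The first definition is taken from [17].

**Definition 2.1.** *The mapping $F$ is strongly coercive if, for every $\eta\in R^n$, we have $\langle F(\xi),\xi-\eta\rangle/\|\xi-\eta\|\to+\infty$ as $\|\xi\|\to\infty$.*

**Definition 2.2.** *Let $d(\xi,\eta):=\langle F(\xi)-F(\eta),\xi-\eta\rangle$. The mapping $F$ is quasi-odd if there is a $\kappa\ge1$ such that*

$$d(\xi,\eta)\le\kappa\,\big(d(\xi,0)+d(0,\eta)+1\big)\qquad\forall\xi,\eta\in R^n.$$

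An odd monotone mapping is quasi-odd, because $d(\xi,\eta)+d(\xi,-\eta)=2d(\xi,0)+2d(0,\eta)$. A strongly monotone Lipschitz mapping is clearly quasi-odd. By Young's inequality, so is a monotone mapping with $F(0)=0$ that satisfies (2).

Strong monotonicity alone is not sufficient. Write $s_\pm=\max\{\pm s,0\}$. For $F(s)=s+s_+^3$, the points $\xi=s$ and $\eta=-s^2$ violate the definition as $s\to\infty$. An example with almost linear growth is

$$\varphi(s)=s+s_+\log(1+s_+). \tag{3}$$

Indeed, for $s>0$, $l=\log(1+s)$ and $\eta=-s\sqrt l$, we have $d(s,\eta)\ge s^2l^{3/2}$, while $d(s,0)+d(0,\eta)=s^2(1+2l)$.

We will use the following forms of strong coercivity. The use of the vertices of a box follows [17, Theorem 2.1].

**Theorem 2.1** *For a continuous monotone $F$, the following are equivalent.*

(a) *$F$ is strongly coercive.*

(b) *$\langle F(sv),v\rangle\to+\infty$ as $s\to+\infty$, for every unit vector $v$.*

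(c) *For every $R>0$ there is an $a_R$ such that $R(\|\xi\|+\|F(\xi)\|)\le\langle F(\xi),\xi\rangle+a_R$ for all $\xi$.*

*Proof.* The implications (c) ⇒ (a) ⇒ (b) are immediate. Assume (b). We first claim that $\langle F(\xi),\xi\rangle/\|\xi\|\to\infty$ as $\|\xi\|\to\infty$. Otherwise there are $s_k\to\infty$ and unit vectors $v_k\to v$ with $\langle F(s_kv_k),v_k\rangle\le c$. Monotonicity and continuity then give $\langle F(sv),v\rangle\le c$ for all $s$, contrary to (b).

Given $\xi$, choose a vertex $\eta$ of $[-R,R]^n$ with $\langle F(\xi),\eta\rangle\ge R\|F(\xi)\|$. By monotonicity,

$$R\|F(\xi)\|\le\langle F(\xi),\xi\rangle-\langle F(\eta),\xi-\eta\rangle\le\langle F(\xi),\xi\rangle+c_R(1+\|\xi\|).$$

Since $R$ is arbitrary, $(\|\xi\|+\|F(\xi)\|)/\langle F(\xi),\xi\rangle\to0$ as $\|\xi\|\to\infty$. Continuity now gives (c). □

## 3 Solvability of the Variational Inequality Problem

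Our main theorem is the following characterization.

**Theorem 3.1** *Let $F:R^n\to R^n$ be continuous and monotone. The following are equivalent.*

(a) *$F$ is strongly coercive and quasi-odd.*

(b) *VIP (1) has a solution for every finite measure space, every nonempty convex $K\subseteq L^\infty$ and every monotone $B:K\to L^\infty$.*

(c) *VIP (1) has a solution whenever $\Omega=(0,1)$ with Lebesgue measure, $K$ is a linear subspace of $L^\infty$, and $B(y)=Ly-f$ with $L:K\to L^\infty$ linear and skew and $f\in L^\infty$.*

Clearly (b) implies (c). We prove (a) ⇒ (b) here and (c) ⇒ (a) in Section 4. Adding a constant to $F$ affects none of the three statements, so we assume $F(0)=0$.

For pairs of vectors $z=(x,u)$ and $z'=(x',u')$, in any dimension, put

$$q(z):=\langle x,u\rangle,\qquad[z,z']:=\langle x,u'\rangle+\langle x',u\rangle.$$

Thus $q(z-z')=q(z)+q(z')-[z,z']$. Let $M$ be the graph of $F$, on which $q\ge0$. By Minty's theorem [14], $M$ is maximal monotone and $(I+F)^{-1}$ is everywhere defined and nonexpansive.

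Assume (a) for the rest of this section. Let $P:R^{2n}\to[0,\infty]$ be the greatest lower semicontinuous convex function with $P\le q$ on $M$.

**Lemma 3.1** *For all $z=(x,u)$, all $z'$ and all $R>0$,*

$$-\kappa\,(P(z)+P(z')+1)\le[z,z']\le P(z)+P(z'), \tag{4}$$

$$R(\|x\|+\|u\|)\le P(z)+a_R. \tag{5}$$

*Moreover, $P\ge q$, with equality exactly on $M$.*

*Proof.* On $M$, both inequalities hold with $q$ in place of $P$, by quasi-oddness, monotonicity and Theorem 2.1. A continuous convex function that is at most $q$ on $M$ is at most $P$ everywhere. This gives (5). It also gives (4), when applied first in $z$ with $z'\in M$ fixed, and then in $z'$.

Taking $z'=z$ in (4) gives $P\ge q$, so $P=q$ on $M$. Conversely, if $P(z)=q(z)$, then (4) gives $q(z-z')\ge0$ for all $z'\in M$. Hence $z\in M$ by maximality. □

For measurable $z:\Omega\to R^{2n}$, let $\Phi(z):=\int P(z)\,d\mu$, and let $D:=\{z\mid\Phi(z)<\infty\}$. The set $D$ is convex, and its elements are integrable by (5). By (4), $[z,z']$ is integrable whenever $z$ and $z'$ lie in the linear span of $D$ and the bounded functions. On this span put $Q(z):=\int q(z)\,d\mu$. For $z\in D$ and $m$ in the span, define

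$$G(z):=\Phi(z)-Q(z),\qquad H(z,m):=G(z)+Q(z-m)=\Phi(z)-\int[z,m]\,d\mu+Q(m).$$

The function $H(\cdot,m)$ is convex. The function $G$ is a merit function: it is nonnegative, and it vanishes at $(x,u)$ exactly when $u=F(x)$ a.e.

Let $N_0:=\{(y,-B(y))\mid y\in K\}$. Call a set $N$ *admissible* if $N_0\subseteq N\subseteq N_0\cup D$, the first components of its elements lie in $S$, and $Q(m-m')\le0$ for all $m,m'\in N$. The set $N_0$ is admissible. Every convex combination of elements of an admissible set satisfies

$$\sum_i\lambda_iQ(m_i)-Q\Big(\sum_i\lambda_im_i\Big)=\sum_{i<j}\lambda_i\lambda_jQ(m_i-m_j)\le0. \tag{6}$$

Define

$$Z(N):=\{z=(x,u)\in D\mid x\in S,\ H(z,m)\le0\ \ \forall m\in N\}.$$

**Lemma 3.2** *If $N$ is admissible, then $Z(N)$ is nonempty, convex and weakly compact in $L^1\times L^1$, and $\Phi$ is bounded on it.*

*Proof.* Fix $m_0\in N_0$ and consider the level set $Z_0:=\{z\in D\mid H(z,m_0)\le1\}$. By (5), $|[z,m_0]|\le P(z)/2+c$ for a constant $c$. Hence $\Phi$ is bounded on $Z_0$, and (5) shows that $Z_0$ is uniformly integrable.

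For $m\in N$, the integrand $P(z)-[z,m]$ is bounded below by a constant if $m$ is bounded, and by $-P(m)$ if $m\in D$. By Fatou's lemma, the convex sets $Z_0\cap\{H(\cdot,m)\le\varepsilon\}$ are closed in norm. They are therefore weakly compact, by the Dunford–Pettis theorem.

It remains to prove that $Z(N)$ is nonempty. The set $S$ is an intersection of closed half-spaces. By compactness, it suffices to consider $\varepsilon\in(0,1)$, finitely many $m_0,\dots,m_k\in N$, and finitely many continuous affine functions $l_j$ that are nonpositive on $S$, and to find $z=(x,u)\in D$ with all $H(z,m_i)<\varepsilon$ and all $l_j(x)<\varepsilon$.

Suppose there is no such $z$. Finite-dimensional separation gives $\lambda_i\ge0$ and a nonnegative combination $l$ of the $l_j$ such that

$$\inf_{z\in D}\Big(\sum_i\lambda_iH(z,m_i)+l(x)\Big)>0. \tag{7}$$

Taking $z=(y,F(y))$ with $y\in K$ shows that $\sum\lambda_i>0$, so we may assume $\sum\lambda_i=1$. Write $\sum\lambda_im_i=(\bar y,\bar u)$. Since $\bar y\in S$, we have $l(x)\le l(x)-l(\bar y)=\int\langle v,x-\bar y\rangle\,d\mu$ for some $v\in L^\infty$. By (6), the expression in (7) is at most $H(z,m)$, where $m:=(\bar y,\bar u-v)$.

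Put $\xi:=(I+F)^{-1}(\bar y+\bar u-v)$. Let $z_R$ equal $(\xi,F(\xi))$ where $\|\xi\|\le R$, and $0$ elsewhere. Then $z_R\in D$ and $G(z_R)=0$. Where $\|\xi\|\le R$, we have $q(z_R-m)=-\|\xi-\bar y\|^2\le0$. Thus

$$H(z_R,m)\le\int_{\{\|\xi\|>R\}}q(m)\,d\mu\to0\qquad(R\to\infty),$$

which contradicts (7). □

*Proof of* (a) ⇒ (b). We first show by a descent step that $\gamma:=\inf_{Z(N)}G$ is zero for every admissible $N$. By (4) and Lemma 3.2, there is a $c$ such that $|Q(z'-z)|\le c$ for all $z,z'\in Z(N)$.

Let $z\in Z(N)$. Since $Q(z-m)\le H(z,m)\le0$ for all $m\in N$, the set $N\cup\{z\}$ is admissible. Choose $z'\in Z(N\cup\{z\})$. For $\lambda\in(0,1)$, the point $z_\lambda:=z+\lambda(z'-z)$ lies in $Z(N)$, and

$$G(z_\lambda)=H(z_\lambda,z)-\lambda^2Q(z'-z)\le(1-\lambda)G(z)+c\lambda^2.$$

Hence $\gamma\le(1-\lambda)\gamma+c\lambda^2$ for every $\lambda\in(0,1)$, and so $\gamma=0$.

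We can therefore choose recursively $z^k\in Z(N_{k-1})$ with $G(z^k)\le1/k$, and put $N_k:=N_{k-1}\cup\{z^k\}$. By (6) and the convexity of $\Phi$, every convex combination of $z^k,z^{k+1},\dots$ satisfies $G\le1/k$. By weak compactness and Mazur's lemma, a sequence of such combinations, with $k\to\infty$, converges in norm and a.e. to some $z=(x,u)\in Z(N_0)$. Fatou's lemma applied to $P-q$ gives $G(z)=0$. Thus $u=F(x)$, and the inequalities $H(z,m)\le0$ for $m\in N_0$ are exactly (1). □

## 4 Necessity of the Two Conditions

We now construct problems without solutions. The first lemma says that a mapping which is not quasi-odd can imitate a scalar complementarity condition, in suitable coordinates on $R^{2n}$.

**Lemma 4.1** *Suppose that $F$ is not quasi-odd. For every $\delta\in(0,1]$ there are $\nu\in(0,\delta]$ and $e,e'\in R^{2n}$ such that $q(e)=q(e')=0$, $\nu[e,e']=1$, and*

$$\max\{\nu[z,e],\,-\nu[z,e']\}\le\delta\,(1+\nu q(z))\qquad\forall z\in M. \tag{8}$$

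*Proof.* There are $z_1,z_2\in M$ such that, with $q_i=q(z_i)$,

$$a:=-[z_1,z_2]\ge8\delta^{-3}(1+q_1+q_2).$$

The polynomial $q(z_1+\lambda z_2)=q_1-\lambda a+\lambda^2q_2$ has a root $\lambda_1\in[0,1]$. Likewise $q(z_2+\lambda_2z_1)=0$ for some $\lambda_2\in[0,1]$. Put $c_1=z_1+\lambda_1z_2$ and $c_2=z_2+\lambda_2z_1$. Then

$$[c_1,c_2]\le-a+2(q_1+q_2)\le-a/2.$$

By monotonicity, $[z,c_i]\le2q(z)+q_1+q_2$ for $z\in M$. Take $e=\delta c_1/2$, $e'=-\delta c_2/2$ and $\nu=1/[e,e']$. Then $\nu\le\delta/(1+q_1+q_2)$, and (8) follows. □

Let $\Xi=[0,2]^{\mathbb N}$ carry the product of the uniform distributions, with coordinates $\omega_1,\omega_2,\dots$ and expectation $E$. Let $\mathcal F_j$ be the $\sigma$-field generated by $\omega_j,\omega_{j+1},\dots$, and put $\Lambda(s):=\operatorname{dist}(s,2\mathbb Z)\in[0,1]$.

**Lemma 4.2** *There is no sequence of integrable $\mathcal F_j$-measurable functions $\theta_j$ such that*

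$$E|\theta_j-\Lambda(\omega_j+2\theta_{j+1})|\le12\cdot10^{-j}\qquad\forall j\ge2.$$

*Proof.* Suppose there is one. Put $\Lambda_j(\theta)=\Lambda(\omega_j+2\theta)$ and $X_k=\Lambda_2\circ\cdots\circ\Lambda_k(\theta_{k+1})$. Each $\Lambda_j$ is 2-Lipschitz, so

$$E|\theta_2-X_k|\le\sum_{j\ge2}2^{j-2}\cdot12\cdot10^{-j}=0.15.$$

Since $\omega_k$ is independent of $\theta_{k+1}$, the variable $\Lambda_k(\theta_{k+1})$ is uniform on $[0,1]$. It is also independent of $(\omega_1,\dots,\omega_{k-1})$. For each fixed $\omega_j$, the map $\Lambda_j$ preserves the uniform distribution on $[0,1]$. Hence $X_k$ is uniform and independent of $(\omega_1,\dots,\omega_{k-1})$, which implies

$$E\big|X_k-E[\theta_2\mid\omega_1,\dots,\omega_{k-1}]\big|\ge1/4.$$

These conditional expectations converge to $\theta_2$ in mean. This gives $1/4\le0.15$, a contradiction. □

We next encode one step of this recursion. Given $w\ge1$, put

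$$t_0=\tfrac12e^{-\sqrt{2w}},\qquad w'=\frac{8w}{t_0^2},\qquad\chi(t)=\min\Big\{1,\Big(1+\frac{\log2t}{\sqrt{2w}}\Big)_+\Big\}\quad(t>0).$$

Thus $\chi=0$ on $(0,t_0]$ and $\chi=1$ on $[1/2,\infty)$. Write $x=(\rho,b,\rho',b')\in R^4$, and let $C=\{x\mid\rho>0,\ \rho'>0\}$. For $\omega\in[0,2]$, define

$$\sigma=\sigma(\omega,x):=\chi(\rho'/\rho)\,\Lambda(\omega+2b'/\rho')\quad\text{on }C,\qquad\sigma:=0\quad\text{off }C.$$

For $k\in[0,1]$ and $z=(x,u)\in R^4\times R^4$, put

$$T^k(x):=\big(\rho+w\sigma^2\rho,\ \ w(b-2\sigma\rho),\ \ \rho'-2\rho-2w'kb'+w'k^2\rho',\ \ w'b'\big),$$

$$V(\omega,z):=\max_{0\le k\le1}\Big\{(u_1-T^k_1(x))_++|u_2-T^k_2(x)|+(u_3-T^k_3(x))_++|u_4-T^k_4(x)|\Big\}.$$

The functions $\sigma\rho$ and $\sigma^2\rho$ are continuous on $[0,2]\times R^4$. Hence $V$ is continuous, and it is positively homogeneous in $z$.

**Lemma 4.3** *For every $\varepsilon>0$ there are $c>0$ and finitely many continuous functions $g_i:[0,2]\to R^4\times R^4$ with the following properties. First, $[g_i(\omega),g_l(\omega)]\le0$ for all $i,l,\omega$. Second, the function $\Delta(\omega,z):=\sum_i[z,g_i(\omega)]_+$ satisfies*

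$$u_1\le(1+w)\rho+\Delta(\omega,z),\qquad u_3\le\Delta(\omega,z), \tag{9}$$

$$V(\omega,z)\le\varepsilon\,(\|x\|+|u_1|+|u_3|)+c\,\Delta(\omega,z)\quad\text{whenever }q(z)\ge0. \tag{10}$$

*Proof.* On $C$, define

$$T(x):=\Big(\rho-\frac{wb^2}{\rho}+2w\sigma b,\ \ w(b-2\sigma\rho),\ \ -\frac{\rho^2+w'b'^2}{\rho'},\ \ w'b'\Big).$$

Direct calculation gives $\langle T(x),x\rangle=0$ and

$$T^k(x)-T(x)=\Big(\frac{w(b-\sigma\rho)^2}{\rho},\ 0,\ \frac{(\rho'-\rho)^2+w'(b'-k\rho')^2}{\rho'},\ 0\Big). \tag{11}$$

We show that the locally Lipschitz mapping $T$ is monotone. Put $\theta=b/\rho$, $\theta'=b'/\rho'$ and $t=\rho'/\rho$. Then $T$ is the sum of three planar fields:

- $w(\theta-2\sigma)(-b,\rho)$ in the variables $(\rho,b)$;
- $w'\theta'(-b',\rho')$ in the variables $(\rho',b')$;
- $-t^{-1}(-\rho',\rho)$ in the variables $(\rho,\rho')$.

Differentiating along a segment in $C$, we obtain almost everywhere

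$$\langle\dot T,\dot x\rangle=\rho^2\big(w\dot\theta^2-2w\dot\sigma\dot\theta+w't^2\dot\theta'^2+(\dot t/t)^2\big)\ge\rho^2\big(-w\dot\sigma^2+w't^2\dot\theta'^2+(\dot t/t)^2\big).$$

The last expression is nonnegative, because $|\dot\sigma|\le|\dot t/t|/\sqrt{2w}+2(t/t_0)|\dot\theta'|$.

Let $\Gamma_\omega$ consist of the graph of $T$ and the four vectors $g$ for which $[z,g]$ equals

$$-\rho,\qquad-\rho',\qquad u_1-(1+w)\rho,\qquad u_3,$$

respectively. Then $[g,g']\le0$ for all $g,g'\in\Gamma_\omega$. For two graph points, this follows from monotonicity and $q=0$. For a graph point and one of the four vectors, it follows from $\rho,\rho'>0$, $T_1\le(1+w)\rho$ and $T_3\le0$. The four vectors themselves lie in $R^4_+\times(-R^4_+)$.

We claim that $V(\omega,z)=0$ if $q(z)\ge0$ and $[z,g]\le0$ for all $g\in\Gamma_\omega$. In this case $\rho,\rho'\ge0$, so $x+\lambda h\in C$ for all $h\in C$ and $\lambda>0$. The inequality $q(z-g)\ge0$ at $g=(x+\lambda h,T(x+\lambda h))$, together with (11), gives

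$$\langle u,h\rangle\le\langle T(x+\lambda h),h\rangle\le\langle T^k(x+\lambda h),h\rangle.$$

Letting $\lambda\to0$ gives $\langle T^k(x)-u,h\rangle\ge0$ for all $h\in C$. This proves the claim.

Consider the compact set of pairs $(\omega,z)$ with $\|z\|=1$, $q(z)\ge0$ and $V(\omega,z)\ge\varepsilon(\|x\|+|u_1|+|u_3|)$. On this set $V>0$, since $V=0$ would force $z=0$. By the claim, each of its points satisfies $[z,g(\omega)]>0$, where $g$ is either one of the four vectors or the function $\omega\mapsto(x^*,T(x^*))$ for a fixed $x^*\in C$. This is an open condition, so finitely many such $g$ suffice. We include all four vectors, which gives (9). The function $\Delta$ is bounded away from zero on the compact set, and homogeneity gives (10). □

We now join infinitely many steps. Put $w_1=1$ and $w_{j+1}=w_j'$. Let $\varphi:R\to R$ be continuous and nondecreasing, with $\varphi(0)=0$ and $|\varphi(s)|\to\infty$ as $|s|\to\infty$. Put

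$$f_1=\varphi(1)+3,\qquad f_j=0\ \ (j\ge2),\qquad c_0=f_1\max\{s\mid\varphi(s)\le f_1\}.$$

The unknowns, for $j\ge1$, are real numbers $\rho_j$, integrable $\mathcal F_j$-measurable functions $b_j$, and integrable functions $u^j:\Xi\to R^4$. Write

$$x^j=(\rho_j,b_j,\rho_{j+1},b_{j+1}),\qquad z^j=(x^j,u^j),\qquad u^0=0.$$

**Lemma 4.4** *There are $\nu_j\in(0,2^{1-j}]$ with $\nu_1=1$, numbers $\tau_j>0$, and functions $\Delta_j$ given by Lemma 4.3 for $w=w_j$, such that the following conditions cannot hold simultaneously for all $j\ge1$:*

$$\nu_j\big(\rho_j\varphi(\rho_j)+E[b_j\varphi(b_j)]\big)\le f_1\rho_1, \tag{12}$$

$$E[u^j_1+u^{j-1}_3]+\nu_j\varphi(\rho_j)=f_j,\qquad E[u^j_2+u^{j-1}_4\mid\mathcal F_j]+\nu_j\varphi(b_j)=0, \tag{13}$$

$$q(z^j)\ge0\ \text{ a.e.},\qquad E\,\Delta_j(\omega_j,z^j)\le\tau_j. \tag{14}$$

*Proof.* We choose the constants using bounds that any solution must satisfy. Condition (12) for $j=1$ implies $f_1\rho_1\le c_0$. Hence, for every $R>0$,

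$$\beta_j:=\nu_j\big(|\varphi(\rho_j)|+E|\varphi(b_j)|\big)\le2\nu_j\max\{\varphi(R),-\varphi(-R)\}+c_0/R.$$

For $j\ge2$, fix $\nu_j$ so small that this forces $\beta_j\le10^{-j}$. Since $|s|-s\varphi(s)$ is bounded above, (12) now bounds each $|\rho_j|+E|b_j|$.

We will take all $\tau_j\le1$. Then (9) bounds $E(u^j_1)_+$ and $E(u^{j-1}_3)_+$, and the first equation in (13) bounds the negative parts. Therefore

$$E\big(\|x^j\|+|u^j_1|+|u^j_3|\big)\le M_j,$$

where $M_j>0$ does not depend on the choices made in Lemma 4.3. Apply that lemma with $w=w_j$ and $\varepsilon=10^{-j}/(2M_j)$, obtaining a constant $c_j$. Put $\tau_j=\min\{1,10^{-j}/(2c_j)\}$.

Suppose that (12)–(14) hold. Let $\sigma_j$ and $V_j$ be the values of $\sigma$ and $V$ at $w_j$, $\omega_j$ and $z^j$. Then $\sigma_j$ is $\mathcal F_j$-measurable, and $EV_j\le10^{-j}$ by (10). Hence

$$\gamma_j:=\beta_j+EV_j+EV_{j-1}\le12\cdot10^{-j}\qquad(j\ge2).$$

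By (9) and (13), $f_1\le2\rho_1+1+\varphi(\rho_1)$, so $\rho_1\ge1$.

For $j\ge2$, the function $u^j_2+u^{j-1}_4$ differs from $2w_j(b_j-\sigma_j\rho_j)$ by at most $V_j+V_{j-1}$. The second equation in (13) therefore gives

$$2w_j\,E|b_j-\sigma_j\rho_j|\le\gamma_j. \tag{15}$$

Taking $k=\sigma_j$ pointwise in the definition of $V_{j-1}$, we also obtain

$$u^j_1+u^{j-1}_3\le2(\rho_j-\rho_{j-1})-2w_j\sigma_j(b_j-\sigma_j\rho_j)+V_j+V_{j-1}.$$

Taking expectations and using (13) and (15) yields $\rho_j\ge\rho_{j-1}-\gamma_j$. Since $\sum_{j\ge2}\gamma_j<1/4$, we have $\rho_j\ge1/2$ and $\rho_{j+1}\ge\rho_j/2$ for all $j$.

Thus $\sigma_j=\Lambda(\omega_j+2\theta_{j+1})$, where $\theta_j:=b_j/\rho_j$. By (15), $E|\theta_j-\sigma_j|\le\gamma_j$ for $j\ge2$, which contradicts Lemma 4.2. □

*Proof of* (c) ⇒ (a) *in Theorem 3.1.* Suppose first that $F$ is not strongly coercive. Theorem 2.1 gives a unit vector $v$ and a constant $c$ with $\langle F(sv),v\rangle\le c$ for all $s$. Let $K$ consist of the constant multiples of $v$, and let $B\equiv-(c+1)v$. Then every $x\in S=K$ violates (1) at $y=x+v$.

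Now suppose that $F$ is strongly coercive but not quasi-odd. Fix a unit vector $v$ and apply Lemma 4.4 to $\varphi(s)=\langle F(sv),v\rangle$. We construct a VIP any solution of which would satisfy (12)–(14).

*Step 1: Skew matrices.* Fix $j$, and let $g_i=g_i(\omega_j)=(\xi_i,\eta_i)$, $1\le i\le n_j$, be the vectors defining $\Delta_j$. Define a matrix $A_j$ of order $4+n_j$ by $A_j(x,p)=(u,r)$, where

$$u=\sum_lp_l\eta_l,\qquad r_i=-\langle\eta_i,x\rangle+\frac12\sum_l\big(\langle\eta_i,\xi_l\rangle-\langle\xi_i,\eta_l\rangle\big)p_l.$$

This matrix is skew-symmetric and bounded on $\Xi$. With $z=(x,u)$, we have

$$q(z)=-\langle p,r\rangle,\qquad[z,g_i]=-r_i+\frac12\sum_l[g_i,g_l]\,p_l. \tag{16}$$

Since $[g_i,g_l]\le0$, there is a constant $k_j$ such that

$$\Delta_j(\omega_j,z)\le k_j\sum_i\big((p_i)_-+(r_i)_-\big). \tag{17}$$

Let the index $\alpha$ run through the scalar variables $\rho_j$, $b_j$ and $p^j_i$ ($j\ge1$, $1\le i\le n_j$). For these three kinds of index, let $\mathcal A_\alpha$ be the trivial $\sigma$-field, $\mathcal F_j$ and $\mathcal F_1$, respectively. Given a family $s=(s_\alpha)=(\rho_j,b_j,p^j_i)$ of integrable functions, put $(u^j,r^j)=A_j(x^j,p^j)$. Define $(As)_\alpha$, for the three kinds of index, to be

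$$u^j_1+u^{j-1}_3,\qquad u^j_2+u^{j-1}_4,\qquad r^j_i.$$

Let $Y$ be the space of families $(y_\alpha)$ of bounded $\mathcal A_\alpha$-measurable functions with finitely many nonzero members. Skew-symmetry gives

$$\sum_\alpha E[(As)_\alpha y_\alpha]=-\sum_\alpha E[s_\alpha(Ay)_\alpha]\qquad\forall y\in Y. \tag{18}$$

*Step 2: The data of the VIP.* For $\alpha=\rho_j$ or $b_j$, put

$$\nu_\alpha=\nu_j,\qquad e_\alpha=(v,0),\qquad e'_\alpha=(0,v/\nu_j),\qquad W_\alpha=\{0\}\times v^\perp.$$

For $\alpha=p^j_i$, take $\nu_\alpha,e_\alpha,e'_\alpha$ from Lemma 4.1, with $\delta=\delta_j$ so small that

$$n_j\delta_j\le2^{-j},\qquad2k_jn_j\delta_j(1+c_0)\le\tau_j/2. \tag{19}$$

On the orthogonal complement of $\{e_\alpha,e'_\alpha\}$ with respect to $[\cdot,\cdot]$, the form $q$ has signature $(n-1,n-1)$. Let $W_\alpha$ be an $(n-1)$-dimensional subspace of this complement on which $q=0$. For every $\alpha$, counting dimensions shows that the $[\cdot,\cdot]$-orthogonal complement of $W_\alpha$ is $\operatorname{span}\{e_\alpha,e'_\alpha\}+W_\alpha$.

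Let $\Omega$ be the disjoint union of copies $\Xi_\alpha$ of $\Xi$, with the measure on $\Xi_\alpha$ multiplied by $\nu_\alpha$. This is a finite nonatomic standard measure space. Scaling $\mu$ does not affect (1), so we may identify it with $(0,1)$.

Let $\mathcal W$ be the linear space of functions $m:\Omega\to R^{2n}$ of the form

$$m=y_\alpha e_\alpha+\big(h_\alpha-(Ay)_\alpha\big)e'_\alpha+\iota_\alpha\quad\text{on }\Xi_\alpha.$$

Here $y\in Y$, each $h_\alpha$ is bounded with $E[h_\alpha\mid\mathcal A_\alpha]=0$, each $\iota_\alpha$ is bounded with values in $W_\alpha$, and only finitely many $h_\alpha$ and $\iota_\alpha$ are nonzero. Every $m\in\mathcal W$ is bounded, and $\int q(m)\,d\mu=0$ by (18).

Let $K$ be the space of first components of elements of $\mathcal W$. Choose a linear $L:K\to L^\infty$ such that $(y,-Ly)\in\mathcal W$ for all $y\in K$. Then $L$ is skew. Let $f$ equal $f_1v$ on $\Xi_{\rho_1}$ and $0$ elsewhere, and put $B(y)=Ly-f$.

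*Step 3: There is no solution.* Suppose that $x$ solves (1), and put $z=(x,F(x))$. Taking $y=0$ gives

$$\int q(z)\,d\mu\le\int\langle f,x\rangle\,d\mu. \tag{20}$$

Hence $F(x)\in L^1$ by Theorem 2.1. We claim that

$$\int[z-(0,f),m]\,d\mu=0\qquad\forall m\in\mathcal W. \tag{21}$$

For $m=(y,-Ly)$, this follows by applying (1) to all real multiples of $y$. Any other element of $\mathcal W$ differs from one of these by some $(0,h)\in\mathcal W$. By polarization, $h$ annihilates $K$, and hence also $x\in S$. This proves (21).

Varying $\iota_\alpha$ in (21) shows that, on $\Xi_\alpha$,

$$z\in s_\alpha e_\alpha+\pi_\alpha e'_\alpha+W_\alpha,\qquad\text{where }s_\alpha=\nu_\alpha[z,e'_\alpha],\quad\pi_\alpha=\nu_\alpha[z,e_\alpha].$$

In particular, $s_\alpha\pi_\alpha=\nu_\alpha q(z)\ge0$. Varying $h_\alpha$ shows that $s_\alpha$ is $\mathcal A_\alpha$-measurable. Write $s=(\rho_j,b_j,p^j_i)$. Varying $y\in Y$ and using (18), and rewriting (20), we obtain

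$$E[\pi_\alpha+(As)_\alpha\mid\mathcal A_\alpha]=f_\alpha,\qquad\sum_\alpha E[s_\alpha\pi_\alpha]\le f_1\rho_1, \tag{22}$$

where $f_\alpha=f_1$ for $\alpha=\rho_1$ and $f_\alpha=0$ otherwise.

For $\alpha=\rho_j$ or $b_j$, the relation $z\in M$ gives $\pi_\alpha=\nu_j\varphi(s_\alpha)$. Thus (12) and (13) hold, and $f_1\rho_1\le c_0$.

For $\alpha=p^j_i$, (22) gives $\pi_\alpha=-r^j_i$. Hence $p^j_ir^j_i\le0$, and $q(z^j)\ge0$ by (16). Moreover, (8) and (22) give

$$E(p^j_i)_-\le\delta_j(1+c_0),\qquad E(r^j_i)_-\le\delta_j(1+c_0).$$

By (17) and (19), $E\Delta_j(\omega_j,z^j)\le\tau_j/2$. So (14) also holds, contradicting Lemma 4.4. □

The skew operator can be absorbed into $F$ at the cost of two more dimensions. This gives a counterexample for the ordinary VIP.

**Corollary 4.1** *Let $\varphi$ be given by (3). For $\zeta\in R^2$, put $\zeta^\perp=(\zeta_2,-\zeta_1)$, and define $F:R\times R^2\to R^3$ by*

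$$F(s,\zeta)=\big(\varphi(s),\ \zeta+\log(1+\|\zeta\|)\,\zeta^\perp\big).$$

*Then $F$ is strongly monotone and $C^1$, and $\|\nabla F(\xi)\|=O(\log\|\xi\|)$ as $\|\xi\|\to\infty$. There are a linear subspace $K\subseteq L^\infty((0,1);R^3)$ and an $f\in L^\infty$ such that no $x$ in the $L^1$-closure of $K$ satisfies*

$$\int_0^1\langle F(x)-f,\,y-x\rangle\,dt\ge0\qquad\forall y\in K.$$

*Proof.* The properties of $F$ follow by differentiation, and the modulus of strong monotonicity is at least $1/2$.

Carry out Steps 1 and 2 for the scalar mapping $\varphi$. When $n=1$, the vectors $e_\alpha$ and $e'_\alpha$ lie on different coordinate axes. Lemma 4.1 remains valid when $(e,e')$ is replaced by $(-e',-e)$, so we may assume $e_\alpha=(c_\alpha,0)$.

For a family $s$, put $v^j=(x^j,p^j)$ and $\zeta_{jk}(s)=(v^j_k,(A_jv^j)_k)$ for $1\le k\le4+n_j$. For each pair $(j,k)$, add to $\Omega$ a copy $\Xi_{jk}$ of $\Xi$ with weight $(2R_j^2\log R_j)^{-1}$, where $R_j\ge2$ is chosen below. Define

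$$\hat s=(c_\alpha s_\alpha,0)\ \text{ on }\Xi_\alpha,\qquad\hat s=(0,R_j\zeta_{jk}(s))\ \text{ on }\Xi_{jk}.$$

Let $K=\{\hat y\mid y\in Y\}$. Let $f=(f_1,0)$ on $\Xi_{\rho_1}$ and $f=0$ elsewhere.

A solution would have the form $\hat s$, with each $s_\alpha$ integrable and $\mathcal A_\alpha$-measurable. Put $\pi_\alpha=\nu_\alpha c_\alpha\varphi(c_\alpha s_\alpha)$ and

$$\Psi_j(\zeta)=\frac{\zeta+\log(1+R_j\|\zeta\|)\,\zeta^\perp}{\log R_j}.$$

Define a nonlinear mapping $\tilde A_j$ on $R^{4+n_j}$ by

$$\langle\tilde A_j(v),v'\rangle=\frac12\sum_k\big\langle\Psi_j(v_k,(A_jv)_k),\,(v'_k,(A_jv')_k)\big\rangle\qquad\forall v'.$$

Then $\langle\tilde A_j(v),v\rangle\ge0$, and replacing $\Psi_j(\zeta)$ by $\zeta^\perp$ turns $\tilde A_j$ into $A_j$.

Testing the VIP with $0$ and with multiples of $\hat y$ gives (22), now with $(u^j,r^j):=\tilde A_j(v^j)$. As before, (12), (13) and the bounds on $E(p^j_i)_-$ and $E(r^j_i)_-$ follow. We also have $q(z^j)\ge-\langle p^j,r^j\rangle\ge0$.

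The test function $0$ further gives $E\|\zeta_{jk}(s)\|^2\le2c_0\log R_j$. For an absolute constant $c$,

$$\|\Psi_j(\zeta)-\zeta^\perp\|\le\frac{\|\zeta\|\,\big(1+|\log(R_j^{-1}+\|\zeta\|)|\big)}{\log R_j}\le\frac{c\,(1+\|\zeta\|^{3/2})}{\log R_j}.$$

Hence $E\|\tilde A_j(v^j)-A_jv^j\|=O((\log R_j)^{-1/4})$, with a constant depending only on $A_j$ and $c_0$. Thus (17) holds up to an error whose expectation has the same order.

Choose each $R_j$ so large that this expectation is at most $\tau_j/2$ and the total measure is finite. Then (14) holds, again contradicting Lemma 4.4. Finally, identify $\Omega$ with $(0,1)$ as in Step 2. □

## 5 Concluding Remarks

We have shown that a continuous monotone mapping makes VIP (1) solvable for all convex sets and all monotone operators exactly when it is strongly coercive and quasi-odd. The two conditions have separate roles. Strong coercivity gives weakly compact level sets, much as it gives bounded level sets in [17]. Quasi-oddness keeps the merit function $G$ finite and bounds the second-order term in the descent step. By Corollary 4.1, the global Lipschitz condition in the usual $L^2$ existence theorem for strongly monotone mappings cannot be relaxed even by a logarithmic factor.

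Two questions are not settled here. The first is to characterize the mappings for which (1) is always solvable when $B$ is constant. This class is larger than the one in Theorem 3.1, since it contains every strongly coercive gradient of a convex function, as one sees by minimizing the associated integral over $S$. The second is whether nonexistence of the present kind can occur when $K$ is a space of gradients of vector-valued functions.
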